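# The Truncated GMLE Fails Half of the Time: Empirical Bayes Estimation of the Mean of a Mixing Distribution When Nonresponders Are Not Counted

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_i\sim Poisson(\lambda_i)$, $i=1,\dots,N$, where the $\lambda_i$ are i.i.d. from an unknown distribution $G$ on $(0,b]$. Units with $Y_i=0$ are not recorded, and $N$ is unknown. We ask whether generalized maximum likelihood estimators (GMLEs) recover $N$ and $\eta_G=E_G\eta(\lambda)$.

For every $G$ with infinite support, the GMLE based on the truncated likelihood estimates $N$ as infinite with a probability that is asymptotically between $1/4$ and $3/4$. Off this event it is consistent. If $G$ has a positive density on $(0,b]$, the probability tends to exactly $1/2$.

If the missing units are instead treated as censored, with their number as an additional parameter, the GMLE is consistent for every $G$. Nothing is assumed about $G$ near zero. Both results extend to population proportions under nonignorable nonresponse, where $G$ is not identifiable.

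## 1. Introduction

This paper concerns Empirical Bayes estimation from samples in which the nonresponders leave no trace. Let $\lambda_1,\dots,\lambda_N$ be i.i.d. from $G$. Given these, let $Y_i\sim Poisson(\lambda_i)$ be independent. Only the $n$ positive counts are recorded. The distribution $G$ is arbitrary on $(0,b]$, and $b<\infty$ is given. For a continuous function $\eta$ on $[0,b]$, the target is
$$\eta_G=E_G\eta(\lambda).$$
Limits are taken as $N\to\infty$. Consistency means convergence in probability, and $\Rightarrow$ denotes weak convergence.

Greenshtein (2025) calls this the *truncated case*, as opposed to the *censored case*, in which the nonresponders are counted. He obtains consistency of the plug-in GMLE in the truncated case by assuming that some sequence of GMLEs converges to $G$, and that the densities are bounded below. The next example, a version of one in Mao and Lindsay (2007), shows why the matter is delicate without these assumptions.

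**Example 1.** Replace $G$ by $G_\epsilon=\epsilon G+(1-\epsilon)\delta_{\epsilon^2}$. The law of a recorded count changes by $O(\epsilon)$ in total variation. However, $\eta_{G_\epsilon}\to\eta(0)$, and the implied population size is multiplied by about $1/\epsilon$.

We determine whether maximum likelihood actually selects such fits.

**Basic Definitions**

**Truncated GMLE.** For $y\ge1$ let $f^T(y|\lambda)=\lambda^y/[y!(e^\lambda-1)]$. By continuity, $f^T(\cdot|0)$ is the point mass at 1. Let $\hat H$ maximize
$$\prod_{i:Y_i>0}\int f^T(Y_i|\lambda)\,dH(\lambda)$$
over distributions $H$ on $[0,b]$. It estimates the law of $\lambda$ among the responders, so we reweight as in Greenshtein and Ritov (2022):
$$\hat N^T=n\int\frac{d\hat H(\lambda)}{1-e^{-\lambda}},\qquad d\hat G^T=\frac{n}{\hat N^T}\,\frac{d\hat H}{1-e^{-\lambda}}.$$
Since $\hat H$ has finite support, $\hat N^T=\infty$ exactly when $\hat H$ has an atom at 0. In that case we set $\hat G^T=\delta_0$, which is the limit obtained by sliding the atom towards 0.

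**Censored GMLE.** Let $f_{G'}$ be the Poisson mixture with mixing distribution $G'$. The pair $(\hat N^C,\hat G^C)$ maximizes
$$L(N',G')=\binom{N'}{n}f_{G'}(0)^{N'-n}\prod_{i:Y_i>0}f_{G'}(Y_i)$$
over integers $N'\ge n$ and distributions $G'$ on $[0,b]$.

### 1.1 The GMLE under truncation: a brief review

The GMLE is due to Kiefer and Wolfowitz (1956); see Lindsay (1995) for its geometry. In the species literature, $\hat N^T$ is the conditional nonparametric MLE and $\hat N^C$ is the unconditional one of Norris and Pollock (1998). In regular parametric models the two likelihoods give asymptotically equivalent estimators (Sanathanan, 1972).

Wang and Lindsay (2005) documented the severe instability caused by fitted atoms near zero, known as the *boundary problem*. They also observed that the unconditional likelihood acts as a mildly penalized conditional likelihood, and we use this observation. Mao and Lindsay (2007) showed that the odds of being unseen is a discontinuous, lower semicontinuous functional, so that confidence intervals must be one-sided. They constructed lower bounds from quadrature rules. Greenshtein and Ritov (2026) discuss the truncated Poisson model through polynomial approximation.

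Other asymptotic results concern the fitted marginal probabilities and functionals that are continuous in them. See Lambert and Tierney (1984), Zhang and Volgushev (2026), and Han, Martínez León and Qian (2026). To our knowledge, these works determine neither the limiting probability of the boundary problem nor whether $\hat N^C$ is consistent for all $G$.

### 1.2 Overview and further preliminaries

Theorem 1 shows that the boundary problem persists at every $G$ with infinite support. When $G$ has a positive density, it gives the limit law
$$\big(\hat N^T/N,\ \eta_{\hat G^T}\big)\ \to_d\ \tfrac12\,\delta_{(1,\ \eta_G)}+\tfrac12\,\delta_{(\infty,\ \eta(0))}.$$
Theorem 2 shows that $(\hat N^C/N,\eta_{\hat G^C})\to(1,\eta_G)$ for every $G$. Thus Sanathanan's equivalence fails throughout the infinitely supported part of the model.

The mechanism is as follows. The data estimate the moments of $\lambda e^{-\lambda}dG$. Given the earlier moments, each moment has a feasible range, and these ranges shrink very quickly relative to the noise. Roughly, the GMLE fits the moments in order until one falls outside its range, and it stops at the nearer end of that range. The two ends correspond to the two principal representations of Karlin and Studden (1966). Exactly one of them has an atom at 0, and an asymptotically normal variable decides which is chosen.

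The proof uses extremal functions in a space of entire functions, in the manner of Hedenmalm (1991). Complex analysis of the likelihood gradient was used by Polyanskiy and Wu (2020) to bound the number of atoms.

**Structure of the paper.** Section 2 reduces the likelihood to finitely many directions. Sections 3 and 4 treat the truncated and the censored GMLE. Section 5 treats population proportions.

### 1.3 Examples

**Example 2.** Let $Y_i$ be the number of specimens of species $i$ in a sample. Then $N$ is the number of species.

**Example 3.** A register lists a person only if that person makes contact at least once. It records the number of contacts $Y_i$ and a category $X_i\in\{1,\dots,S\}$, such as employment status. Let $\theta_i=(\lambda_i,p_i)\sim G$, where $p_i$ is a probability vector. Given $\theta_i$, let $Y_i\sim Poisson(\lambda_i)$ and $X_i\sim p_i$ be independent. The population proportions are $E_Gp$. Nonresponse is not ignorable, because $p$ and $\lambda$ may be dependent. Also, $G$ is not identifiable, because $p$ enters the likelihood only through $E(p|\lambda)$.

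## 2. On the Structure of the GMLE

### 2.1 A common form for the two likelihoods

Write $\nu(F)=\int F\,d\nu$, and put $d\mu=\lambda e^{-\lambda}dG$. For $j\ge0$, let $n_j$ be the number of units with $Y_i=j+1$. For a finite measure $\nu$ on $[0,b]$ define
$$f_j^\nu=\frac{N\nu(\lambda^j)}{(j+1)!},\qquad \ell(\nu)=\sum_j\big(n_j\log f_j^\nu-f_j^\nu\big),\qquad M(\nu)=N\nu(e^\lambda/\lambda).$$
Then $f_j\equiv f_j^\mu=En_j$ and $M(\mu)=N$. The variables $\zeta_j=(n_j-f_j)/\sqrt{f_j}$ have covariance matrix at most the identity.

The substitution $d\nu=\frac nN\frac{\lambda}{e^\lambda-1}dH$ turns the truncated log-likelihood into $\ell(\nu)$ plus a constant. It produces exactly the measures with $\sum f_j^\nu=n$, and rescaling any $\nu$ to meet this condition does not decrease $\ell$. Hence truncated GMLEs correspond to maximizers $\nu$ of $\ell$, with $\hat N^T=M(\nu)$.

**Lemma 1.** *Uniformly over $\nu$ with $\ell(\nu)\ge\ell(\mu)-\log N$, for each fixed $j$,*
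$$\nu(\lambda^j)-\mu(\lambda^j)=O_P\big(\sqrt{\log N/N}\big).$$
*In particular $\nu\Rightarrow\mu$ in probability.*

*Proof.* The inequalities $(\sqrt a-\sqrt f)^2\le a\log(a/f)-a+f\le(a-f)^2/f$ give
$$\sum_j\Big(\sqrt{n_j}-\sqrt{f_j^\nu}\Big)^2\le\sum_j\zeta_j^2+\log N.$$
Since $\sum_{j>\log N}f_j\to0$, all $n_j$ with $j>\log N$ vanish with probability tending to one. So the right side is $O_P(\log N)$. ∎

Any weak limit of measures $G_N$ with $\lambda e^{-\lambda}G_N\Rightarrow\mu$ has the form $G+c\delta_0$. Therefore
$$\lambda e^{-\lambda}G_N\Rightarrow\mu\ \text{ and }\ G_N[0,b]\le1+o(1)\quad\text{imply}\quad G_N\Rightarrow G.\tag{1}$$

For $0\le\gamma\le1/N$, let $\hat\mu=\hat\mu_\gamma$ be any maximizer of $\ell-\gamma M$, with $0\cdot\infty=0$. One exists by compactness, and $\ell(\hat\mu)\ge\ell(\mu)-1$. Put $\hat f_j=f_j^{\hat\mu}$ and
$$D(z)=\sum_j\Big(\frac{n_j}{\hat f_j}-1\Big)\frac{z^j}{(j+1)!},\qquad W(z)=\gamma e^z-zD(z).$$
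The first-order conditions say that $W\ge0$ on $[0,b]$, with equality on the support of $\hat\mu$. For $\gamma=0$ the same holds for $-D$. Since $W\not\equiv0$, the support is finite.

Let $\hat P$ be the monic polynomial with a double zero at each atom in $(0,b)$ and a simple zero at each atom in $\{0,b\}$. Let $\hat d=\deg\hat P$. Then $\hat P$ divides $W$, and for $\gamma=0$ it divides $D$.

Below, $c$ and $C$ are positive constants depending only on $G$ and $b$. All bounds are uniform in $\gamma$ and in the choice of maximizer.

### 2.2 A space of entire functions

Let $\omega_j=(j+1)!\,\mu(\lambda^j)$. This sequence is log-convex, and $c(j+2)\le\omega_{j+1}/\omega_j\le b(j+2)$. Consequently
$$\binom ji b^{j-i}\sqrt{\omega_i/\omega_j}\le\frac{(C\sqrt j)^{j-i}}{(j-i)!},\qquad i\le j.\tag{2}$$

Let $\mathcal H$ be the Hilbert space of entire functions with orthonormal basis $z^j/\sqrt{\omega_j}$. We write $F_j$ for the coordinates of $F$. The backward shift $BF=(F-F(0))/z$ is bounded on $\mathcal H$. Since $\omega_j=\iint(t\lambda)^jte^{-t}\,dt\,d\mu$, the squared norm $\|F\|^2$ is the integral of $|F|^2$ against a rotation-invariant measure on the plane.

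For a monic polynomial $P$ with all zeros in $[0,b]$, we use the following notation.

- $\mathcal H_P$ is the subspace of functions divisible by $P$, and $T_P=\mathcal H_P^\perp$.
- $\|P\|_*=\min\{\|PA\|:A\text{ entire},\ A(0)=1\}$, and $E_P$ is the minimizing $A$.
- $\kappa_P(s)=\sup\{|A(s)|:\|PA\|\le1\}$.
- For $s\in[0,b]$, $g_{P,s}$ is the unit vector in $\mathcal H_P$ with $\langle PA,g_{P,s}\rangle=A(s)/\kappa_P(s)$.

Thus $g_{P,s}\in T_{(z-s)P}$, and $g_P\equiv g_{P,0}=PE_P/\|P\|_*$.

**Lemma 2.** *Let $d=\deg P$ be large, and let $s\in[0,b]$.*

*i) $e^{-C\sqrt d}\sqrt{\omega_d}\le\|P\|_*\le\|P\|\le e^{C\sqrt d}\sqrt{\omega_d}$.*

*ii) A unit vector $t\in T_P$ has $|t_j|\le8^{d-j}$ for $j\ge d+\frac12d^{2/3}$, and hence $\|zt\|\le C\sqrt d$. A unit vector $F\in\mathcal H_P$ has $|F_j|\le d^{-d/5}$ for $j\le d/2$.*

*iii) Let $F\in\mathcal H_P$ and $0\le i\le50$. If $\tilde F$ is entire and $|\tilde F(z)|\le|z|^{-i}|F(z)|$ for $|z|\ge3b$, then $\|\tilde F\|\le Cd^{-i/2}\|F\|$. Moreover, $\|(z-s)P\|_*\asymp\sqrt d\,\|P\|_*$.*

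*iv) $|E_P|\asymp1$ on $|z|\le3b$, and $E_P>0$ on $[0,b]$. Also*
$$\kappa_P(s)=\big(1+O(d^{-1/2})\big)E_P(s)/\|P\|_*,\qquad\|g_{P,s}-g_P\|=O(d^{-1/4}).$$

*Proof.* i) The coefficient of $z^i$ in $P$ is at most $\binom dib^{d-i}$ in modulus. So (2) gives the upper bound, in fact for every $d$.

Next, $A(z)$ is the divided difference of $PA$ at $z$ and the zeros of $P$. For the monomial of degree $j$, this divided difference is at most $\sum_l|z|^l\binom{j-l}{d}b^{j-l-d}$ in modulus. Using $\omega_j\ge(cd)^l\omega_{j-l}$ and (2), we obtain
$$\kappa_P(z)\le\frac{2}{\sqrt{\omega_d}}\sum_{t\ge0}\frac{(C\sqrt{d+t})^t}{t!}\le\frac{e^{C\sqrt d}}{\sqrt{\omega_d}},\qquad|z|\le c\sqrt d.\tag{3}$$
The lower bound follows, because $\kappa_P(0)=1/\|P\|_*$.

ii) Let $Q_i$ be the product of the first $i$ linear factors of $P$. Newton's interpolation formula reads
$$z^j=\sum_{i<d}h_{ij}Q_i(z)+h_{dj}(z)P(z),\tag{4}$$
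where $|h_{ij}|\le\binom jib^{j-i}$ for $i\le d$ and $z\in[0,b]$. Take the inner product with $t$, and use i) and (2). In the stated range of $j$ this gives
$$|t_j|\le e^{C\sqrt d}\sum_{i\le d}\frac{(C\sqrt j)^{j-i}}{(j-i)!}\le e^{C\sqrt d}(Cd^{-1/6})^{j-d}\le8^{d-j}.\tag{5}$$

For the second claim, on $|z|=\sqrt d$ we have $|F|\le C^d$ and $|P|\ge(\sqrt d/2)^d$. The maximum principle for $F/P$ gives $|F|\le C^dd^{-d/2}$ on the unit circle. Now use Cauchy's estimate and $\sqrt{\omega_j}\le C^dd^{d/4}$.

iii) Quadratic means over circles increase with the radius. In the integral for $\|\tilde F\|^2$, replace every radius below $3b$ by $3b$ and apply the hypothesis. This gives $\|\tilde F\|^2\le C\sum_j|F_j|^2(j+1)^{-i}$, and ii) yields the first claim. The case $i=1$ gives the lower bound on $\|(z-s)P\|_*$. The upper bound follows from ii), applied to $g_P\in T_{zP}$.

iv) Suppose $E_P(z_0)=0$, and put $F=PE_P/(z-z_0)$. By iii),
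$$\|F\|\le Cd^{-1/2}\|zF\|\le Cd^{-1/2}\big(\|P\|_*+|z_0|\,\|F\|\big).$$
If $|z_0|\le c\sqrt d$, then $-z_0F$ competes with $PE_P$ and has smaller norm, which is impossible. So $E_P$ has no zeros in $|z|\le c\sqrt d$.

On that disc $|E_P|\le e^{C\sqrt d}$, by i) and (3). Harnack's inequality for $C\sqrt d-\log|E_P|$ now gives $|E_P|\asymp1$ on $|z|\le3b$. Since $E_P$ is real on the real line and $E_P(0)=1$, it is positive on $[0,b]$.

Finally, let $\|PA\|\le1$ and write $A=A(0)E_P+zA_1$. After multiplication by $P$ the two terms are orthogonal, so $\|PA_1\|\le Cd^{-1/2}$ by iii). Hence
$$E_P(s)/\|P\|_*\le\kappa_P(s)\le E_P(s)/\|P\|_*+Cd^{-1/2}\kappa_P(s).$$
This also shows that $\langle g_P,g_{P,s}\rangle=1-O(d^{-1/2})$. ∎

### 2.3 The critical degree

The following assumption is in force until the end of Section 3.

**Assumption 1.** *The support of $G$ is infinite.*

Let $p_i$ be the monic orthogonal polynomials of $\mu$. Let $m$ be the largest $i$ such that
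$$\sqrt N\,\mu(p_i^2)\ge i\,\|p_i^2\|_*,$$
and put $k=2m$ and $J=k+\lceil k^{2/3}\rceil$. By Lemma 2 i), $m$ is finite. By Assumption 1, $m\to\infty$.

Let $b_0$ be the right end of the support of $G$. Comparison with the Chebyshev polynomial gives $\mu(p_m^2)\le C(b_0/4)^k$, while $\mu(\lambda^k)^{1/k}\to b_0$. By the definition of $m$ and Lemma 2 i), $f_k=N\mu(\lambda^k)^2/\omega_k\ge9^k$ for large $N$. Since $f_{j+1}/f_j\asymp1/(j+2)$,
$$N\ge9^k,\qquad f_j\ge2^k\quad\text{for all }j\le J.\tag{6}$$

Consider monic polynomials with zeros in $[0,b]$ whose degrees differ by a bounded amount. Call $P$ and $Q$ *equivalent* if $|P/Q|\asymp|z|^{\deg P-\deg Q}$ on $|z|\ge3b$. We use two sufficient conditions.

**(a)** Their zero counting functions differ by a bounded amount, for instance because the zeros interlace. This follows by integrating $\log|z-s|$ by parts.

**(b)** They are the orthogonal polynomials of degree $i$ of two measures with $\nu(q^2)\asymp\nu'(q^2)$ for $\deg q\le i$.

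To see (b), note that the orthonormal polynomials of $\nu$ satisfy $\pi_{l-1}(z)/\pi_l(z)=a_l\int(z-s)^{-1}d\rho_l(s)$. Here $a_l\le b/2$, and $\rho_l$ is a probability measure on $[0,b]$. The ratio is thus at most $1/4$ in modulus on $|z|\ge3b$. So, if $p$ is the monic orthogonal polynomial of degree $i$, then
$$|q(z)|^2\le2\,\frac{\nu(q^2)}{\nu(p^2)}\,|p(z)|^2,\qquad\deg q\le i,\quad|z|\ge3b.\tag{7}$$
Applying (7) to both measures proves (b).

Call $P$ *regular* if it is equivalent to $p_m^2$ and $k-10\le\deg P\le k+20$.

**Lemma 3.** *Let $P$ and $Q$ be regular, with $i=\deg Q-\deg P\ge0$. Every unit vector of $\mathcal H_Q$ lies within $Ck^{-(i+1)/2}$ of $\mathcal H_P$. If $i=0$, then $\|P\|_*/\|Q\|_*\to1$, $\|g_P-g_Q\|\to0$, and $E_P/E_Q\to1$ uniformly on $[0,b]$.*

*Proof.* Write $Q=PR+\rho$ with $\deg\rho<\deg P$. Cauchy's estimates on $|z|=3b$ bound the coefficients of $R$. The maximum principle then gives $|\rho/P|\le C/|z|$, so that $|\rho|\le C|z|^{-i-1}|Q|$ for $|z|\ge3b$. By Lemma 2 iii),
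$$\|QA-PRA\|\le Ck^{-(i+1)/2}\|QA\|.$$
This proves the first claim.

For $i=0$ we have $R=1$, so $\|PA\|/\|QA\|\to1$ uniformly in $A$. By orthogonality,
$$\|Q(E_P-E_Q)\|^2=\|QE_P\|^2-\|Q\|_*^2=o(\|Q\|_*^2).$$
The remaining claims follow, using Lemma 2 iv). ∎

Fix a chain of regular polynomials $P_i$ of degree $i$, for $k-10\le i\le k+20$. Start from $P_{k+2}=p_{m+1}^2$, go up by multiplying by $z$, and go down by deleting linear factors. Write $\mathcal H_i=\mathcal H_{P_i}$ and $T_i=T_{P_i}$. If $P_{i+1}=(z-s)P_i$, put $g_i=g_{P_i,s}$. The $g_i$ are nonrandom and orthonormal.

Let $\zeta\in\mathcal H$ have coordinates $\zeta_j$ for $j\le J$, and zero afterwards. Define
$$\xi_i=(-1)^i\langle\zeta,g_i\rangle.$$

*These thirty variables are asymptotically independent $N(0,1)$.* Indeed, each is a centered sum of $N$ i.i.d. terms, which are uniformly small by (6). Their covariances are
$$\pm\Big[\sum_{j\le J}g_{ij}g_{i'j}-\Big(\sum_{j\le J}g_{ij}\sqrt{f_j/N}\Big)\Big(\sum_{j\le J}g_{i'j}\sqrt{f_j/N}\Big)\Big].$$
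By Lemma 2 ii), the first sum tends to $\delta_{ii'}$. The other two sums tend to zero, by the same lemma and because $\sum_{j>k/3}f_j/N\to0$. Lindeberg's theorem applies.

### 2.4 Reduction to finitely many directions

Let $u$ have coordinates $u_j=(\hat f_j-f_j)/\sqrt{f_j}$, so that
$$\langle F,u\rangle=\sqrt N(\hat\mu-\mu)(F).$$
The coordinates of $\sqrt ND$ are $(\zeta_j-u_j)f_j/\hat f_j$. Let $r$ be $\sqrt ND$ with the coordinates beyond $J$ set to zero. Call a quantity *negligible* if it is smaller than every power of $1/k$.

**Lemma 4.** *The following hold with probability tending to one.*

*i) $\|u\|+\|r\|\le Ck^{0.6}$, the vector $r+u-\zeta$ is negligible, and $\langle r,u\rangle\ge-2$.*

*ii) For regular $P$ and unit $t\in T_P$, both $\langle\sqrt ND-r,t\rangle$ and $\langle\sqrt NW+zr,t\rangle$ are negligible.*

*Proof.* By Markov's inequality we may assume that $\|\zeta\|\le k^{0.6}$ and that $|\zeta_j|\le j$ for all $j>J$.

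Let $\nu$ be any measure with $\ell(\nu)\ge\ell(\mu)-1$. Define $u$ from $\nu$, and put $U^2=\sum_{j\le J}u_j^2$. The polynomial $P_{k+2}$ is nonnegative, and the maximality of $m$ gives
$$\sqrt N(\nu+\mu)(P_{k+2})\le(U+2k)\|P_{k+2}\|.$$
Integrate (4), with $P=P_{k+2}$, against $\nu-\mu$. As in (5),
$$|u_j|\le C(U+k)\,8^{k-j},\qquad j>J.\tag{8}$$

Suppose $U\le k$. By (6), the $j$th term of $\ell(\nu)-\ell(\mu)$ is at most $\zeta_ju_j-u_j^2/8$ for $j\le J$. It is always at most $\zeta_ju_j$. Thus
$$-1\le k^{0.6}U-U^2/8+1,$$
and $U\le9k^{0.6}$. The case $U>k$ is impossible, since by concavity the point with $U=k$ on the segment from $\mu$ to $\nu$ would also have $\ell\ge\ell(\mu)-1$.

Now take $\nu=\hat\mu$. For $j\le J$, $\hat f_j/f_j-1$ is negligible. The ratios $\hat\mu(\lambda^{j+1})/\hat\mu(\lambda^j)$ are nondecreasing in $j$, and at $j=k$ they tend to $b_0$. Hence $\hat f_j\ge2^{k-j}f_j$ for $j>J$. The discarded coordinates of $\sqrt ND$ are therefore at most $2j\,2^{j-k}$ in modulus.

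By (5) and (8), these coordinates contribute negligibly to inner products with $t$ or $u$, also after multiplication by $z$. In addition, $\sqrt N\gamma\|e^z\|$ is negligible by (6). Finally, the first-order conditions give
$$\langle\sqrt ND,u\rangle=N(\hat\mu-\mu)(D)\ge-\gamma M(\mu)\ge-1.$$
All the claims follow. ∎

Write $\Pi_V$ for the orthogonal projection on $V$.

**Lemma 5.** *With probability tending to one, $k\le\hat d\le k+9$ and $\hat P$ is regular. Furthermore,*
$$\|\Pi_{\mathcal H_{k-10}}u\|=O_P(1),\qquad\|\Pi_{T_{k+20}}r\|=O_P(1).$$
*Uniformly over $s\in[0,b]$ and regular $P$ of degree $i\in[k-1,k+9]$,*
$$\langle u,g_{P,s}-g_i\rangle=o_P(1),\qquad\langle r,g_{P,s}-g_i\rangle=o_P(1).$$

*Proof.* **A regular divisor.** Let $E=E_{p_m^2}$ and $\deg q\le m$. By (7), Lemma 2 iii) and the definition of $m$, we have $\|q^2E\|\le C\sqrt N\mu(q^2)/m$. Hence
$$|(\hat\mu-\mu)(q^2E)|\le Ck^{-0.4}\mu(q^2),$$
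and so $\hat\mu(q^2)\asymp\mu(q^2)$. In particular $\hat\mu$ has more than $m$ atoms, and $\hat d\ge k$.

By (b), the $m$th orthogonal polynomial of $\hat\mu$ is equivalent to $p_m$. An atom lies strictly between any two of its consecutive zeros. Choosing one atom in each gap and using (a), we obtain a regular divisor of $\hat P$ of degree $k-2$.

**Low directions.** Let $Q$ be a regular divisor of $\hat P$. By Lemma 4 ii), $zr$ is at negligible distance from $\mathcal H_Q$, and $\|zr\|\le Ck^{1.1}$. Apply Lemma 3 to $Q$ and $zP_i$, and then apply $B$. For $i<\deg Q$ this gives
$$\|\Pi_{T_i}r\|\le Ck^{1.1-(\deg Q-i)/2}.\tag{9}$$

**High directions.** Let $F=z^iP_{k+2}A$ be a unit vector. By Lemma 2 iii) and iv), $|F|\le Ck^{-i/2}g_{k+2}$ on $[0,b]$. Also $\sqrt N(\hat\mu+\mu)(g_{k+2})\le Ck$. Therefore
$$\|\Pi_{\mathcal H_{k+2+i}}u\|\le Ck^{1-i/2}.\tag{10}$$

**The degree of $\hat P$.** Suppose $\hat d\ge k+10$. Then the divisor found above extends to a regular divisor of degree $k+10$. Since $g_{k+5}\in T_{k+6}\cap\mathcal H_{k+5}$, (9) and (10) force $|\xi_{k+5}|\le Ck^{-1/2}$. This event has probability tending to zero. Off it, $\hat d\le k+9$, and $\hat P$ is regular by (a).

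**The remaining directions.** Let $\Pi$ project on the span of the $g_i$. By (9) with $i=k-10$, and (10) with $i=18$,
$$-2\le\langle r,u\rangle=\langle\Pi\zeta,\Pi u\rangle-\|\Pi u\|^2+o(1).$$
Since $E\|\Pi\zeta\|^2\le30$, both $\Pi u$ and $\Pi r$ are $O_P(1)$. This proves the two norm bounds.

Finally, $g_{P,s}$ lies in $\mathcal H_P$ and is orthogonal to $\mathcal H_{(z-s)P}$. Two applications of Lemma 3 give
$$\|g_{P,s}-\Pi g_{P,s}\|\le Ck^{-5}.\tag{11}$$
Also $\|g_{P,s}-g_i\|\to0$, by Lemmas 2 and 3. The last claim follows. ∎

### 2.5 The implied population size

**Lemma 6.** *On the event that $\hat\mu$ has no atom at 0, put*
$$y=\frac{\|\hat P\|_*}{\sqrt{kN}\,|\hat P(0)|}.$$
*Then $M(\hat\mu)-M(\mu)\le o_P(N)\sqrt{1+y}$. If $\gamma>0$, then $y=O_P\big(1/(\gamma N)\big)$.*

*Proof.* The function $(e^\lambda-1)/\lambda$ is continuous. So by Lemma 1 it suffices to bound $x=\hat\mu(1/\lambda)-\mu(1/\lambda)$. If $v\in\mathcal H$ vanishes at all the atoms and $v(0)=1$, then
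$$x=-\mu(v/\lambda)-N^{-1/2}\langle Bv,u\rangle.\tag{12}$$

First take $v=q\equiv\hat PE_{\hat P}/\hat P(0)$, which is nonnegative on $[0,b]$. By Lemma 2 ii), $\|Bg_{\hat P}\|\le Ck^{-1/2}$. By Lemma 3 applied to $\hat P$ and $zP_{k-10}$, the vector $Bg_{\hat P}$ lies within $Ck^{-5}$ of $\mathcal H_{k-10}$. Lemma 5 then gives $\langle Bg_{\hat P},u\rangle=O_P(k^{-1/2})$. Since $x\ge-1$, (12) yields
$$\mu(q/\lambda)\le1+O_P(y).$$

Next, let $\hat p$ be monic with simple zeros at the atoms in $(0,b)$. For a fixed integer $t\ge1$, take $v=(1-\lambda/b)^t\hat p/\hat p(0)$. Then $v^2\le C(1-\lambda/b)^tq$ on $[0,b]$. By Cauchy–Schwarz,
$$|\mu(v/\lambda)|^2\le C\,\mu\big((1-\lambda/b)^t/\lambda\big)\,\big(1+O_P(y)\big).$$
The first integral on the right tends to zero as $t\to\infty$, by dominated convergence.

Also $\deg v\le m+5+t$, and $\omega_m\le C\sqrt{\omega_k}$ by log-convexity. So for fixed $t$, Lemma 2 i) gives
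$$\|v\|^2\le e^{C\sqrt k}\,\|\hat P\|_*/|\hat P(0)|=e^{C\sqrt k}\sqrt{kN}\,y.$$
By (6), the last term of (12) is $o(\sqrt y)$. Letting $N\to\infty$ and then $t\to\infty$ proves the first claim.

For the second claim, $W(0)=\gamma$ gives $\langle W,g_{\hat P}\rangle=\gamma\|\hat P\|_*/\hat P(0)$. By Lemma 4 ii), it is enough to show that $\langle zr,g_{\hat P}\rangle=O_P(\sqrt k)$. Write $r=r'+r''$ with $r'\in T_{k+20}$ and $r''\in\mathcal H_{k+20}$. Lemmas 5 and 2 ii) give $\|zr'\|=O_P(\sqrt k)$. The vector $zr''$ lies in $\mathcal H_{k+20}$ and has norm $O_P(k^{1.1})$, so its contribution is $o_P(1)$ by (11). ∎

## 3. The Limit Law of $\eta_{\hat G}$, the Truncated Case

Say that a polynomial of degree $i$ has *type* $(i,a)$, for $a\in\{0,1\}$, if it equals
$$\lambda^a(\lambda-b)^{a'}p(\lambda)^2$$
with $p$ real and monic and $a'\in\{0,1\}$. Its sign on $[0,b]$ is $(-1)^{i+a}$. Thus $\hat P$ has type $(\hat d,\hat a)$, where $\hat a$ indicates an atom at 0. Define
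$$\sigma_i^a=\frac{\sqrt N}{\|P_i\|_*}\ \min_{P\text{ of type }(i,a)}\mu\big(|P|E_{P_i}\big).$$

The minimizing $p$ is an orthogonal polynomial of $\lambda^a(b-\lambda)^{a'}E_{P_i}\mu$. By (b), dropping $E_{P_i}$ gives an equivalent polynomial. Dropping a linear factor, or changing the degree by one, gives interlacing zeros. So the minimizing $P$ is regular.

Multiplying a polynomial of type $(i,a)$ by $\lambda$ or by $\lambda-b$ produces both types of degree $i+1$. By Lemma 2 iii) and iv),
$$\max_a\sigma_{i+1}^a\le Ck^{-1/2}\min_a\sigma_i^a.\tag{13}$$
Let $d_*$ be the first $i\ge k$ with $\min_a\sigma_i^a\le k^{1/4}$. Since $\sigma^0_{k+2}\le Ck$, we have $d_*\le k+4$. Put $\sigma^a=\sigma_{d_*}^a$.

We need one published result. For a finite measure $\nu$ on $[0,b]$, consider the minima of $\nu(|P|)$ over the types $(i,0)$ and $(i,1)$. They are the distances from the $i$th moment of $\nu$ to the two ends of its range, given the lower moments (Dette and Studden, 1997).

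**Rakhmanov's theorem.** *If the absolutely continuous part of $\nu$ has a density that is positive almost everywhere on $[0,b]$, then the ratio of these two minima tends to 1 as $i\to\infty$. That is, the canonical moments tend to $1/2$.*

This is the theorem of Rakhmanov (1983), transferred from the circle to the interval by the Szegő map; see Simon (2005, Chapters 9 and 13).

**Theorem 1.** *Suppose $G$ has infinite support, and let $\Phi$ be the standard normal distribution function.*

*i) For any choice of truncated GMLE,*
$$P(\hat N^T=\infty)=\tfrac12+\tfrac12\big[\Phi(\sigma^0)-\Phi(\sigma^1)\big]+o(1).$$
*In particular, all limit points of this probability lie in $[1/4,3/4]$.*

*ii) On the event $\{\hat N^T<\infty\}$, we have $\hat N^T/N=1+o_P(1)$ and $\eta_{\hat G^T}=\eta_G+o_P(1)$.*

*iii) If the absolutely continuous part of $G$ has a density that is positive almost everywhere on $[0,b]$, then $P(\hat N^T=\infty)\to1/2$.*

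*Proof.* Take $\gamma=0$.

i) Let $P$ be regular of type $(i,a)$, with $k-1\le i\le k+9$. By Lemmas 4 and 5,
$$\sqrt N\hat\mu(|g_P|)=\sqrt N\mu(|g_P|)+(-1)^a\xi_i-(-1)^{i+a}\langle r,g_i\rangle+o_P(1).\tag{14}$$
By Lemma 3, $\sqrt N\mu(|g_P|)\ge(1-o(1))\sigma_i^a$, with asymptotic equality for the minimizer. Put
$$\Delta_i^a=\sigma_i^a+(-1)^a\xi_i.$$
Since $\xi_i$ is asymptotically normal, $|\Delta_i^a|/(1+\sigma_i^a)$ is bounded away from zero in probability.

Suppose $i<\hat d$. Choose a divisor $(z-s)Q$ of $\hat P$ with $\deg Q=i$. Then $\langle D,g_{Q,s}\rangle=0$, so $\langle r,g_i\rangle=o_P(1)$ by Lemmas 4 and 5. Apply (14) to the minimizer. Its left side is nonnegative, so $\Delta_i^a>0$ for both $a$, with probability tending to one.

Now take $P=\hat P$, so that the left side of (14) is zero. Since $D\le0$ on $[0,b]$, we have $(-1)^{\hat d+\hat a}(D/\hat P)(0)\le0$. Hence $(-1)^{\hat d+\hat a}\langle r,g_{\hat d}\rangle\le o_P(1)$. It follows that $\Delta_{\hat d}^{\hat a}<0$ with probability tending to one.

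At most one of $\Delta_i^0,\Delta_i^1$ is negative. So, with probability tending to one:

> $\hat d$ is the first $i\ge k$ with $\xi_i\notin(-\sigma_i^0,\sigma_i^1)$, and there is an atom at 0 exactly when this exit is on the right.

Before $d_*$ both limits exceed $k^{1/4}$. At $d_*+1$ both tend to zero, by (13). Therefore
$$P(\hat a=1)=1-\Phi(\sigma^1)+\tfrac12\big[\Phi(\sigma^1)-\Phi(-\sigma^0)\big]+o(1),$$
which is the stated formula.

ii) Let $\hat a=0$, and write $\hat P=(\lambda-b)^{a'}\hat p^2$. Let $P$ minimize $\hat\mu(|P|)$ over the type $(\hat d-1,1)$. The zeros of its squared factor interlace those of $\hat p$, so $P$ is regular. By (14) and the proof of i), $\sqrt N\hat\mu(|g_P|)$ is bounded away from zero in probability. With Lemmas 2 and 3, this gives
$$\|\hat P\|_*\le C\sqrt k\,\|P\|_*\le O_P\big(\sqrt{kN}\big)\,\hat\mu(|P|).$$

Compare $P$ with $\lambda(\lambda-b)^{a'}(B\hat p)^2$, which has the same type. At the zeros of $\hat p$ we have $\lambda(B\hat p)^2=\hat p(0)^2/\lambda$. So
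$$\hat\mu(|P|)\le C|\hat P(0)|\,\hat\mu(1/\lambda).$$
Thus $y=O_P(\hat N^T/N)$, and Lemma 6 gives
$$\hat N^T/N\le1+o_P(1)\sqrt{1+\hat N^T/N}.$$
Hence $\hat N^T/N\le1+o_P(1)$. Now apply Lemma 1 and (1) to $G_N=(\hat N^T/N)\hat G^T$.

iii) By Lemma 2 iv) and Montel's theorem, every subsequence has a further subsequence along which $E_{P_{d_*}}$ converges uniformly on $[0,b]$ to a positive function $E$. Rakhmanov's theorem for the fixed measure $E\mu$ gives $\sigma^0/\sigma^1\to1$. Hence $\Phi(\sigma^0)-\Phi(\sigma^1)\to0$. ∎

**Remark.** Removing the point 0 from the parameter set does not help. With the probability in i), the truncated GMLE then fails to exist.

## 4. Convergence of $\eta_{\hat G}$ to $\eta_G$, the Censored Case

We now drop Assumption 1. By Theorem 1, a sequence of exact truncated GMLEs converging to $G$ need not exist. The next lemma provides a sequence that misses the maximal log-likelihood by only $o_P(1)$.

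**Lemma 7.** *For every $G$ there are random measures $\nu^\circ$ with $\sum_jf_j^{\nu^\circ}=n$ and*
$$\ell(\nu^\circ)\ge\max\ell-o_P(1),\qquad M(\nu^\circ)\le M(\mu)+o_P(N).$$

*Proof.* By Lemma 1, rescaling to achieve $\sum f_j^{\nu^\circ}=n$ changes $M$ by a factor $1+o_P(1)$. So we may ignore that condition.

**Infinite support.** By Lemma 6 there are constants $\epsilon_N\to0$ such that, with probability tending to one,
$$M(\hat\mu_\gamma)\le M(\mu)+\epsilon_N\sqrt{N/\gamma}\qquad\text{for all }0<\gamma\le1/N.$$
The function $V(\gamma)=\max(\ell-\gamma M)$ is convex, and $V'(\gamma)=-M(\hat\mu_\gamma)$ almost everywhere. Also $V(0+)=\max\ell$, as one sees by moving an atom at 0 slightly to the right. Integrating $V'$ gives
$$\max\ell-\ell(\hat\mu_\gamma)\le V(0+)-V(\gamma)\le\gamma N+2\epsilon_N\sqrt{\gamma N}.$$
Take $\nu^\circ=\hat\mu_\gamma$ with $\gamma=\epsilon_N/N$.

**Finite support.** Let $\hat\mu$ maximize $\ell$, let $2\delta$ be the smallest support point of $G$, and put $w=\sqrt{\log N/N}$. Apply Lemma 1 to the squared monic polynomial whose zeros are the support points. This gives $\hat\mu[0,\delta]=O_P(w)$.

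Obtain $\nu^\circ$ by moving the mass of $\hat\mu$ in $[0,s)$ to the point $s=N^{-1/4}$. Since $w/s\to0$, the bound on $M$ holds. The increments $\tau_j=f_j^{\nu^\circ}-\hat f_j$ satisfy, uniformly in $j$,
$$\tau_0=0,\qquad0\le\tau_j\le O_P(Nw)\,s^j/(j+1)!.$$
Also $\hat f_j\ge cN\delta^j/(j+1)!$, so $\tau_j/\hat f_j=O_P(ws)$. Now
$$\ell(\nu^\circ)-\ell(\hat\mu)\ge\sum_j\big(n_j/\hat f_j-1\big)\tau_j-\sum_jn_j\big(\tau_j/\hat f_j\big)^2.$$
Use $n_j/\hat f_j-1=O_P(w)$ for $j=1,2$, and $n_j/\hat f_j-1\ge-1$ for $j\ge3$. The loss is $O_P(Nw^2s+Nws^3)=o_P(1)$. ∎

**Theorem 2.** *Let $G$ be any distribution on $(0,b]$. With probability tending to one a censored GMLE exists. For any choice of it,*
$$\hat N^C/N\to1,\qquad\hat G^C\Rightarrow G,\qquad\eta_{\hat G^C}\to\eta_G,$$
*in probability.*

*Proof.* For a distribution $G'$, put $\pi_{G'}=1-f_{G'}(0)$ and $d\nu_{G'}=\frac{n}{N\pi_{G'}}\lambda e^{-\lambda}dG'$. Then
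$$\log L(N',G')=\log\mathrm{Bin}(n;N',\pi_{G'})+\ell(\nu_{G'})+n-n\log n.\tag{15}$$
By Stirling's formula, uniformly in $N'\ge N$,
$$\beta(N')\equiv\max_\pi\mathrm{Bin}(n;N',\pi)=\mathrm{Bin}(n;N',n/N')=\frac{1+o_P(1)}{\sqrt{2\pi n(1-n/N')}}.$$

Let $N^\circ=\max(N,\lceil M(\nu^\circ)\rceil)$, so that $N^\circ/N\to1$. Let $G^\circ$ be the measure $(N/N^\circ)e^\lambda\lambda^{-1}\nu^\circ$, completed to a probability measure by mass at 0. Then $\nu_{G^\circ}=\nu^\circ$ and $\pi_{G^\circ}=n/N^\circ$.

Fix $\delta>0$. Uniformly over $N'\ge(1+\delta)N$ and all $G'$,
$$\frac{L(N',G')}{L(N^\circ,G^\circ)}\le\frac{\beta(N')}{\beta(N^\circ)}\,e^{\max\ell-\ell(\nu^\circ)}\le\Big(\frac{1-\pi_G}{1-\pi_G/(1+\delta)}\Big)^{1/2}+o_P(1).$$
The constant on the right is less than one, and the remaining pairs $(N',G')$ form a compact set. So a maximizer exists with probability tending to one, and $\hat N^C\le N+o_P(N)$.

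Now compare $(\hat N^C,\hat G^C)$ with $(N^\circ,G^\circ)$ in (15). With probability tending to one,
$$\ell(\nu_{\hat G^C})\ge\max\ell-\log N,\qquad\mathrm{Bin}(n;\hat N^C,\pi_{\hat G^C})\ge1/N.$$
Lemma 1 gives $\nu_{\hat G^C}\Rightarrow\mu$, and Hoeffding's inequality gives $\hat N^C\pi_{\hat G^C}/n\to1$. Apply (1) to $G_N=(\hat N^C/N)\hat G^C$. ∎

**Remark.** Over all $N'\ge N$, the binomial term $\log\beta(N')$ varies only by a bounded amount. This suffices because the truncated log-likelihood gains only $o_P(1)$ by inflating the population.

## 5. Population Proportions and Remaining Questions

Return to Example 3, with $\lambda\in(0,b]$. Let $G_x$ be the $\lambda$-marginal of $p_x\,dG$. Its total mass is the proportion of category $x$. The two GMLEs are defined as before, now over distributions of $(\lambda,p)$.

**Theorem 3.** *i) For every $G$ and any choice of censored GMLE, $E_{\hat G^C}\,p\to E_G\,p$ in probability.*

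*ii) Suppose each $G_x$ has a density that is positive almost everywhere on $[0,b]$. Then the set of categories in which the truncated GMLE puts mass at $\lambda=0$ is asymptotically uniform over the $2^S$ subsets. When this set is empty, the estimated proportions are consistent. When it is $\{x\}$, the estimated proportion of category $x$ equals one.*

*Proof.* The log-likelihood of Section 2.1 becomes $\sum_x\ell_x(\nu_x)$, where $\ell_x$ uses the counts in category $x$. The measures $\nu_x$ vary freely, and the implied population size is $\sum_xM(\nu_x)$. Apart from the normalization in (1), the earlier proofs used only $M(\mu)\le N$. So they apply to each nonzero $\mu_x=\lambda e^{-\lambda}G_x$.

For i), apply Lemma 7 in each category and repeat the proof of Theorem 2. Every weak limit of $(\hat N^C/N)\hat G_x^C$ dominates $G_x$. The masses of these limits sum to at most one, so each limit equals $G_x$.

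For ii), the variables $\xi_i$ of different categories involve disjoint cells. The covariance computation in Section 2.3 shows that they are jointly asymptotically independent. Theorem 1 therefore applies to the categories independently. ∎

So in this nonidentifiable model the censored GMLE of the proportions is always consistent. Under the conditions of ii), the truncated GMLE gives a finite population with limiting probability only $2^{-S}$.

The results have three limitations. The proofs use the bound $b$ on the parameter set, and we make no claim for $b=\infty$. Theorem 1 does not cover finitely supported $G$, for which the critical degree stays bounded. Finally, $k$ grows at most logarithmically in $N$, so the limits may be approached slowly.
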